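# The Exact Regret Constant of Age of Information Bandits with Many Slowly Reacting Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how far the known bounds on Age of Information (AoI) regret under drifting channels can be improved. There are $M\ge1$ sources, decoupled from $K$ channels whose unknown rates lie in $[p,1]$ and have total variation at most $V=T^\alpha/K$ over $T$ slots. We let $T\to\infty$ and then $K\to\infty$. When the drift may react to past transmissions at a limited speed, the minimax regret is
$$(\Lambda+o(1))\,\frac{M(M+1)}{2}\,\frac{(1-p)^{1/3}}{p^{5/3}}\,(KV)^{1/3}T^{2/3},$$
where $\Lambda\in[2^{1/3},3/2)$ is an explicit functional of the stationary age distribution. In the same environments, every policy whose channel distribution varies slowly, including REXP3, has a constant of at least $3/2$. When the rates are fixed in advance, we show that the constant lies between $0.805$ and $\Lambda$, a ratio below $1.87$.

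**Index Terms**—Scheduling, Age of Information, minimax regret, sequential testing, non-stationary channel.

## I. INTRODUCTION

A scheduler that delivers status updates over unknown channels must keep looking for a better channel, and each failed trial leaves the receiver with older information. AoI regret measures this loss against an oracle that knows the service rates.

AoI regret was introduced for stationary channels in [3]. That paper also proposed exploring only at low ages and supported the idea by simulation. Multiple sources were treated in [4], and abruptly changing channels in [5]. For drifting channels, Wang, Zhang, Cheng and Zhao [1] paired the Max Age source rule with the REXP3 algorithm of [6]. They gave the bounds $\Omega((KV)^{1/3}T^{2/3})$ and $O((K\log K\cdot V)^{1/3}T^{2/3})$. Their extended version [2] obtains the order $M^2(KV)^{1/3}T^{2/3}$ up to logarithmic factors.

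For ordinary reward regret, the logarithm can be removed by restarting a minimax policy from [7], and the dependence on the reward variance is known up to logarithms [8], [9]. These results all concern orders of growth. We know of no exact leading constant for a noisy bandit problem with a variation budget.

The constant also answers a design question. In [1], [2], the channel learner ignores the ages. For fixed $M$ and $p$, this can change the regret only by a bounded factor, so order bounds cannot tell whether it costs anything. Our contributions, all in the limit of a long horizon and many channels, are the following.

- We prove a lower bound with constant $\Lambda$ for drift that reacts at a limited speed. The environment keeps future best channels part of the way up, and chooses among them so that the scheduler's observations become useless.
- We give a policy that attains $\Lambda$ to any prescribed accuracy. It tests random channels when the total age is low. Slowly varying policies cannot attain $\Lambda$.
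- For rates fixed in advance, which is the model of [1], [2], our upper bound still applies and we prove a lower bound with constant $0.805$. This replaces the logarithmic gap by a factor below $1.87$ for every $M$ and $p$. We do not determine the exact constant for this smaller class.

The single hidden good channel in our lower bounds comes from [12], and its repetition over epochs from [6]. Testing fresh alternatives one at a time against a target is familiar from quickest search [10] and infinite-armed bandits [11].

Section II gives the model. Sections III and IV prove the lower and upper bounds. Section V evaluates the constant, and Section VI concludes.

## II. SYSTEM MODEL

### A. Source and Channel Model

Fix $M\ge1$ and $p,\alpha\in(0,1)$. In slot $t$ the scheduler selects a source and, separately, a channel $k_t\in[K]$. It observes an outcome $X_t\sim\mathrm{Bernoulli}(\mu_{k_t}(t))$. After a success, the selected source has age $1$. Every other age grows by one, and all ages $h_m(t)$ start at $1$. The case $M=1$ is the single-source system. We do not consider the coupled system of [1].

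### B. Drifting Environment

The environment chooses $\mu(t)\in[p,1]^K$ from its own randomness and the earlier channel choices and outcomes.

**Assumption 1.** On every sample path, $\sum_t\|\mu(t+1)-\mu(t)\|_\infty\le V=T^\alpha/K$.

**Assumption 2.** There are deterministic numbers $\rho_t$, unknown to the scheduler, with $\sum_t\rho_t\le BV$ and $\|\mu(t+1)-\mu(t)\|_\infty\le\rho_t$ on every sample path.

Let $\mathcal E_B$ be the class of such environments, where $B\ge1$ may depend on $K$. It contains every rate sequence fixed in advance that satisfies Assumption 1. It also contains reacting environments whose peak speed is at most $B$ times the average speed $V/T$.

### C. Performance Metrics

Let $\mathrm{OPT}(\mu)$ be the least expected cumulative age for a known sequence $\mu$. The regret is measured on the realized sequence:
$$R=\mathbb E\sum_{t\le T}\sum_m h_m(t)-\mathbb E\,\mathrm{OPT}(\mu).$$
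Write
$$A=\frac{M(M+1)}2,\quad \sigma^2=p(1-p),\quad \epsilon_0=\Big(\frac{\sigma^2KV}{T}\Big)^{1/3},\quad R_0=\frac{A}{p^2}\,\epsilon_0T .$$

Throughout, $o(1)$ vanishes when $T\to\infty$ and then $K\to\infty$, uniformly over policies and environments. Inequalities are asserted for large $K$ and for $T$ large in terms of $K$. Constants $C$, and those in $O(\cdot)$, depend only on $M$, $p$ and a tolerance $\delta$. Note that $\epsilon_0$ is of order $T^{-(1-\alpha)/3}$ and that $(1+V)\ln T=o(R_0)$. We omit the rounding of large quantities to integers.

Let $a_j(t)$ be the time since the $j$-th latest success before slot $t$, with missing successes placed in slot $0$. Put
$$H_t=\sum_{j\le M}a_j(t),\qquad U_t=\sum_{j\le M}(M-j+1)a_j(t).$$
The total age is at least $H_t$, with equality under Max Age, which serves the oldest source (see also [2]). Since all rates are at least $p$, we have $\mathbb EH_t^2\le C$. Checking the two outcomes gives
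$$U_{t+1}=U_t+A-X_tH_t. \tag{1}$$
Let $\mu^*(t)=\max_k\mu_k(t)$ and $\gamma_t=\mu^*(t)-\mu_{k_t}(t)$.

**Lemma 1.** *(i) If $|D_t|\le1/p$ and $D_t$ is determined before $X_t$ is drawn, then*
$$\Big|\mathbb E\sum_tD_t\big(\mu_{k_t}(t)H_t-A\big)\Big|\le C\ln T\,\Big(1+\mathbb E\sum_t|D_{t+1}-D_t|\Big).$$
*(ii) Every policy has $R\ge\mathbb E\sum_tH_t\gamma_t/\mu^*(t)-o(R_0)$. Under Max Age, equality holds up to $o(R_0)$.*

*Proof.* Multiply (1) by $D_t$ and sum by parts. Always $U_t\le CT$, and $\max_tU_t\le C\ln T$ outside an event of probability $T^{-3}$. This proves (i).

An additional success never increases $H_t$, so the oracle uses Max Age and a best channel. Apply (i) with $D_t=1/\mu^*(t)$ to the policy and to the oracle, and subtract. This proves (ii). □

### D. Problem Formulation

We seek the limit of $\inf\sup R/R_0$, with the infimum over policies and the supremum over environments.

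Put $W_t=pH_t/A$. At the constant rate $p$, its stationary law is that of
$$W=\frac pA\sum_{j=1}^M jG_j,$$
where the $G_j$ are independent geometric variables on $\{1,2,\dots\}$ with mean $1/p$. Thus $\mathbb EW=1$, $W\ge p$ and $\mathbb P(W=p)=p^M$. Define
$$\beta=\max_{0\le d\le g}\Big\{g-\mathbb E\Big(\frac{g(g+d)^2}{4}-dW\Big)_+\Big\},\qquad \Lambda=\frac32\,\beta^{2/3}. \tag{2}$$
The maximum exists because the objective is at most $2g-g^3/4$. Section V shows that $2^{1/3}\le\Lambda<3/2$.

To interpret (2), suppose that a hidden channel lies $g$ above the best known channel and that most others lie $d$ below it. A slot spent searching costs $dW$, and its value turns out to be $g(g+d)^2/4$.

## III. LOWER BOUNDS FOR AOI REGRET

### A. Rates Fixed in Advance

We first bound the time needed to find one good channel. Let $x$ be of order $\epsilon_0$, and put
$$I=\mathrm{kl}(p,p+x)=(1+o(1))\frac{x^2}{2\sigma^2},\qquad N=\frac{\sqrt K}{I}.$$

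**Lemma 2.** *Let $S$ contain $n\ge K-K^{3/4}$ channels. A uniformly random $J\in S$ has rate $p+x$, the rest of $S$ has rate $p$, and the other rates are fixed. Run any policy for $\tau_0=O(K/I)$ slots, stopping early once $J$ has been used $N$ times. Call this event detection. Let $Q$ count the uses of $S\setminus\{J\}$. Then*
$$(I/K)\,\mathbb EQ\ge\mathbb P(\text{detection})-o(1).$$
*If $S=[K]$, then also $(I/K)\,\mathbb EQ\ge1-e^{-I\tau_0/K}-o(1)$.*

*Proof.* Under $\mathbb P_0$, give all of $S$ rate $p$ and never stop early. After $t$ slots, let $s_t$ count the uses of $S$, let $F_t\subset S$ be the channels used at least $N$ times, and let $\lambda_k(t)$ be the log-likelihood ratio of $p+x$ against $p$ on channel $k$. Put
$$Z_t=\frac1n\sum_{k\in S\setminus F_t}e^{\lambda_k(t)}.$$
A change of measure gives
$$\mathbb P(\text{detection})=1-\mathbb E_0Z_{\tau_0},\qquad \mathbb EQ+N\ge\mathbb E_0\sum_{t<\tau_0}Z_t(s_{t+1}-s_t).$$

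The process $\sum_{k\in S}\lambda_k(t)+Is_t$ is a martingale with increments $O(x)$, so its expected maximal modulus is $O(\sqrt K)$. Also $|F_t|\le\tau_0/N=O(\sqrt K)$. Ville's inequality gives $\mathbb E_0\max_{k,t}\lambda_k(t)\le1+\ln K$. By Jensen's inequality,
$$Z_t\ge\exp\Big(\frac1n\sum_{k\in S\setminus F_t}\lambda_k(t)\Big)-\frac{|F_t|}n\ge e^{-Is_t/n}-\zeta$$
for all $t$, where $\zeta\ge0$ and $\mathbb E_0\zeta=O(K^{-1/2}\ln K)$. Summing over $t$ gives
$$\frac In\,\mathbb EQ\ge\mathbb E_0\big[1-e^{-Is_{\tau_0}/n}\big]-o(1)\ge1-\mathbb E_0Z_{\tau_0}-o(1).$$
If $S=[K]$, then $s_{\tau_0}=\tau_0$, which gives the second claim. □

**Theorem 1.** *For every policy, some rate sequence fixed in advance satisfies Assumption 1 and has $R\ge(0.805-o(1))R_0$.*

*Proof.* Take $x=(1-1/K)(3/2)^{1/3}\epsilon_0$ and epochs of length $\tau_0=3K/(4I)$. In each epoch, an independent uniform channel $J$ has rate $p+x$ and the others have rate $p$. The variation is at most $xT/\tau_0\le V$.

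Let $D_t$ indicate that detection has not occurred before slot $t$ in its epoch. Lemma 2 gives
$$\mathbb E\sum_tD_t\ge\big(\tfrac43(1-e^{-3/4})-o(1)\big)T.$$
Only $o(T)$ slots with $D_t=1$ use $J$. By Cauchy–Schwarz, they contribute $o(T)$ to $\mathbb E\sum_tD_tH_t$. The sequence $D_t$ changes $O(\epsilon_0^2T)$ times, so Lemma 1 yields
$$R/R_0\ge(3/2)^{1/3}\cdot\tfrac43(1-e^{-3/4})-o(1).$$
The constant exceeds $0.805$. Some realization of the sequence has at least the average regret. □

### B. Slowly Reacting Rates

**Theorem 2.** *If $B\to\infty$ as $K\to\infty$, there is an environment in $\mathcal E_B$ in which every policy has $R\ge(\Lambda-o(1))R_0$.*

Raising a new best channel from an intermediate level saves variation, but it exposes that channel in advance. The construction cancels this exposure by selecting channels in inverse proportion to their posterior probabilities.

*Proof.* Fix $\delta\in(0,1)$ and a maximizer $(g,d)$ of (2). Put
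$$\kappa=g(g+d)^2/4,\qquad \Delta=\sigma^2K/\epsilon_0^2=\epsilon_0T/V.$$
For remaining budget $v$ and remaining time $s$, define
$$\Phi(v,s)=\Lambda(\sigma^2Kv)^{1/3}s^{2/3},\qquad \epsilon(v,s)=\Big(\frac{\sigma^2Kv}{\beta s}\Big)^{1/3}.$$
Then $\partial_s\Phi=\beta\epsilon$ and $\partial_v\Phi=\sigma^2K/(2\epsilon^2)$.

*Step 1: the environment.* A new epoch begins as long as $v\ge\delta V$ and $s\ge\delta T$. Afterwards the rates are frozen. Each epoch has a scale $\epsilon=\epsilon(v,s)$, which is of order $\epsilon_0$, a top channel $J$ and a pool $P$. Primes refer to the previous epoch.

The top is drawn from $P'$ with probabilities proportional to $1/\pi_k$, where $\pi_k$ is defined in Step 2. If $P'$ is empty, then $J=J'$. The new pool contains each channel independently with probability $\pi=K^{-1/3}$. The target rates are

- $p+(g+d)\epsilon$ on $J$;
- $p+d\epsilon$ on $(P\cup\{J'\})\setminus\{J\}$;
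- $p$ on all other channels.

The initial rates have this form with top $1$, a random pool and scale $\epsilon(V,T)$.

An epoch starts with a linear ramp to its target, lasting $\Delta/\sqrt B$ slots. The rates are then held until detection in the sense of Lemma 2, with $x=(g+d)\epsilon$, or for at most $\tau_0=\sigma^2K/(\delta\epsilon^2)$ slots.

Since $d\le g$, the ramp uses variation at most $b=g\epsilon+2g|\epsilon-\epsilon'|$. We deduct $b$ from $v$. One epoch changes $v$ and $s$ by factors $1-o(1)$, so $b=(g+o(1))\epsilon$ and the budget is respected. There are $O(T/\Delta)$ epochs, each of length $O(\Delta)$. The speed is $O(\sqrt B\,V/T)$, so Assumption 2 holds with $\rho_t=BV/T$.

*Step 2: the new top is hidden.* At the start of an epoch, let $\mathcal G$ contain the policy's random seed, all past actions, outcomes and tops, and all past pools except $P'$.

The rates of channel $k$ so far depend on $P'$ only through whether $k\in P'$. Given $\mathcal G$, these memberships are therefore independent, with probabilities
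$$\pi_k=\frac{\pi e^{\lambda_k}}{1-\pi+\pi e^{\lambda_k}}.$$
Here $\lambda_k$ is the log-likelihood ratio for membership from the previous epoch, and is zero initially. The environment can compute it without knowing the policy.

The increments of the $\lambda_k$ are $O(\epsilon_0)$ and have conditional means $O(\epsilon_0^2)$. There are $O(K/\epsilon_0^2)$ of them in total. Separating the martingale parts and using Cauchy–Schwarz gives $\mathbb E\sum_k|\lambda_k|=O(K)$. If $\pi_k<K^{-2/3}$, then $\lambda_k<-\frac13\ln K$. Hence the number $K_0$ of such channels has mean $O(K/\ln K)$.

Consider an ideal law in which $J$ is uniform on $[K]$ and $P'=P''\cup\{J\}$, where $P''$ is independent of $J$ and has the posterior law. Its density with respect to the actual conditional law of $(P',J)$ is
$$Y=\frac1K\sum_{k\in P'}\frac1{\pi_k}.$$
This is an average of $K$ independent variables of mean one. Bounding the variance of the terms with $\pi_k\ge K^{-2/3}$ gives
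$$\mathbb E\big[|Y-1|\mid\mathcal G\big]\le K^{-1/6}+2K_0/K.$$
So the two laws have expected total variation distance $o(1)$.

Modify the ideal law once more. During the ramp, let $J$ follow the rates it would have had if it had not been selected, as determined by $P''$, $P$ and $\mathcal G$. The ramp is now independent of $J$, so $J$ is used $\Delta/(K\sqrt B)$ times on average. The relative entropy of the modified law with respect to the ideal law is therefore $O(B^{-1/2})$. By Pinsker's inequality their distance is $o(1)$.

Under the modified law, $J$ is uniform and independent of the past when the hold starts. Put $S=[K]\setminus(P\cup\{J'\})$. With probability $1-o(1)$ we have $J\in S$ and $|S|\ge K-K^{3/4}$, so Lemma 2 applies to the hold. The variable $IQ/K-\mathbf 1\{\text{detection}\}$ is bounded, so the conclusion transfers to the actual law. Since $\kappa K/I=(g+o(1))\,\partial_v\Phi$, we obtain
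$$\mathbb E[\kappa\epsilon Q]\ge\mathbb E\big[b\,\partial_v\Phi\,\mathbf 1\{\text{detection}\}\big]-o(\epsilon_0\Delta). \tag{3}$$
The quantities inside the expectations are zero for epochs that do not occur.

*Step 3: summing over epochs.* Let $\tau$ be the length of the epoch. Without detection, $\tau\ge\tau_0$, and hence $b\,\partial_v\Phi\le g\delta\epsilon\tau$. The epoch decreases $\Phi$ by $b\,\partial_v\Phi+\beta\epsilon\tau+o(\epsilon_0\Delta)$. The final value of $\Phi$ is at most $\delta^{1/3}\Phi(V,T)$, and $\Phi(V,T)=\Lambda\epsilon_0T$. Summing (3) gives
$$\Big(1+\frac{g\delta}\beta\Big)\,\mathbb E\sum_{\rm epochs}\epsilon(\kappa Q+\beta\tau)\ge(1-\delta^{1/3}-o(1))\,\Lambda\epsilon_0T. \tag{4}$$

*Step 4: the ages.* Let $\varphi(w)=gw-(\kappa-dw)_+$, so that $\mathbb E\varphi(W)=\beta$. In a hold slot that does not use $J$,
$$W_t\gamma_t=\epsilon W_t\big(g+d\,\mathbf 1\{k_t\in S\}\big)\ge\epsilon\big(\kappa\mathbf 1\{k_t\in S\}+\varphi(W_t)\big). \tag{5}$$
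Ramps and uses of $J$ occupy $o(T)$ slots of the epochs. By Cauchy–Schwarz, including them in the sum of $\epsilon\varphi(W_t)$ changes its mean by $o(\epsilon_0T)$.

Let $\epsilon_t$ be the scale in slot $t$, and zero after the last epoch. Put $i=\ln^2T$. Couple the outcomes with independent Bernoulli($p$) variables, and let $W_t^0$ be computed from the last $i$ of these. Then $W_t^0$ is independent of $\epsilon_{t-i}$, $\mathbb P(W_t\ne W_t^0)=o(1)$, and $\mathbb E\varphi(W_t^0)=\beta+o(1)$. Also $\epsilon_t=\epsilon_{t-i}$ in all but $o(T)$ slots. Second moments are bounded, so
$$\mathbb E\sum_t\epsilon_t\varphi(W_t)=\beta\,\mathbb E\sum_t\epsilon_t+o(\epsilon_0T).$$

Thus $\mathbb E\sum_tW_t\gamma_t$ is at least the expectation in (4), less $o(\epsilon_0T)$. Apply Lemma 1(ii) with $\mu^*(t)=p+O(\epsilon_0)$, and let $\delta\to0$ sufficiently slowly. □

### C. Slowly Varying Policies

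Let $q_t$ be the distribution from which a policy draws $k_t$. Call the policy *slowly varying* if $\mathbb E\sum_t\|q_{t+1}-q_t\|_1\le T/\ln^2T$ in every environment.

REXP3 with the tuning of [1] is slowly varying. Between restarts, one slot moves $q_t$ by at most a constant times the exploration parameter. Both that parameter and the restart frequency are polynomially small in $T$.

**Theorem 3.** *If $B\to\infty$ as $K\to\infty$, there is an environment in $\mathcal E_B$ in which every slowly varying policy has $R\ge(3/2-o(1))R_0$.*

*Proof.* Repeat Steps 1–3 with $g=d=\kappa=1$, replacing $\beta$ by $1$ and $\Lambda$ by $3/2$. Inequality (5) holds with $W_t$ replaced by $1$, and $\varphi(1)=1$. Therefore $\mathbb E\sum_t\gamma_t\ge(3/2-o(1))\epsilon_0T$.

Let $D_t=\sum_kq_t(k)(\mu^*(t)-\mu_k(t))$, the conditional mean of $\gamma_t$. Its expected variation is $O(V+\epsilon_0T/\ln^2T)$. Lemma 1(i) gives
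$$\mathbb E\sum_tH_t\gamma_t=\mathbb E\sum_tH_tD_t\ge\frac Ap\,\mathbb E\sum_t\gamma_t-o(\epsilon_0T).$$
Lemma 1(ii) completes the proof. □

## IV. MAX AGE SEARCH AND AOI REGRET UPPER BOUND

**Theorem 4.** *Fix $\delta\in(0,1)$ and let $1\le B\le K/\ln^{20}K$. In every environment of $\mathcal E_B$, Algorithm 1 has $R\le(\Lambda+2\delta+o(1))R_0$.*

Theorems 2 and 4 give the main result.

**Corollary 1.** *If $B\to\infty$ and $B\le K/\ln^{20}K$, the minimax AoI regret over $\mathcal E_B$ is $(\Lambda+o(1))R_0$.*

### A. Choice of Parameters

For $f\in[0,1]$, let $\chi_f(w)\in[0,1]$ equal $1$ below a cutoff and $0$ above it, with $\mathbb E\chi_f(W)=f$. Put $\phi(f)=\mathbb E[W\chi_f(W)]$ and $\omega_f=\phi(f)/f$. The function $\phi$ is convex and continuous. For $d\ge0$,
$$\min_f\{d\phi(f)-\kappa f\}=-\mathbb E(\kappa-dW)_+. \tag{6}$$

A *design* $(\theta,c,f)\in(0,\infty)^2\times(0,1)$ consists of a test threshold, a testing intensity and a fraction of slots available for testing. Define
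$$\Psi(\theta,c,f;m)=\max_{g\ge0}\{g-cg(g-\theta)\}+c\,\omega_f(1-\theta m).$$

**Lemma 3.** *There are a finite menu of designs and a number $\xi>0$ with the following property. For every random variable $D\in[0,\infty]$, with $m(\theta)=\mathbb E(\theta+D)^{-1}$, some design in the menu satisfies*
$$c\,m(\theta)\le f-3\xi,\qquad \Psi(\theta,c,f;m(\theta))\le\beta+\delta.$$

*Proof.* The laws on $[0,\infty]$ form a weakly compact set, on which each $m(\theta)$ is continuous. It therefore suffices to find, for each law, a design with $cm(\theta)<f$ and $\Psi<\beta+\delta$.

If $D=\infty$ almost surely, take $f<p^M$ and $c=1/(2\sqrt p)$. Then $\omega_f=p$, and $\Psi\to\sqrt p$ as $\theta\to0$. Taking $g=d=\sqrt p$ in (2) shows that $\sqrt p\le\beta$.

Otherwise $d(\theta)=1/m(\theta)-\theta$ is finite, nonnegative and continuous. Put $\theta_0=\delta/3$. On $[0,4]\times[0,1]\times[\theta_0,2]$, consider
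$$F(g,f,\theta)=g+\phi(f)d(\theta)-f\,(\theta+d(\theta))\,g(g-\theta).$$
It is concave in $g$ and convex in $f$. Kakutani's theorem gives a point at which $g$ maximizes $F$, $f$ minimizes $F$, and $\theta=\max\{\theta_0,(g-d)/2\}$, where $d=d(\theta)$. By (6), its value is
$$F^*=g-\mathbb E\big((\theta+d)g(g-\theta)-dW\big)_+.$$

If $\theta=(g-d)/2$, this is the objective in (2), so $F^*\le\beta$. Otherwise $\theta=\theta_0$ and $g'=g-2\theta_0<d$. When $g'\le0$, we have $F^*\le2\theta_0$. When $g'>0$, we have $(\theta+d)g(g-\theta)\ge dg'^2$, and hence
$$F^*\le2\theta_0+g'-g'\,\mathbb E(g'^2-W)_+\le2\theta_0+\beta.$$

If $g=4$, then $\theta+d\ge2$ and $F^*\le F(4,1,\theta)\le4+d-8(\theta+d)<0$. This contradicts $F^*\ge F(0,f,\theta)\ge0$. So $g<4$. By concavity $g$ is a maximizer on $[0,\infty)$, which forces $f>0$.

With $c=f/m(\theta)$ we now have $\Psi=F^*<\beta+\delta$. Decreasing $f$ and $c$ slightly gives $cm(\theta)<f<1$. □

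### B. The Algorithm

Set
$$\epsilon=\beta^{-1/3}\epsilon_0,\quad u=\sigma^2/\epsilon^2,\quad \eta=1/\ln K,\quad \ell=\eta^{-14},\quad L=\ell u.$$
Thus $V=\beta\epsilon T/(Ku)$.

The algorithm keeps a *home channel* and begins each block with an estimate $\hat b\in[p,1]$ of its rate. It then retains each success independently with probability $p/\hat b$, and we write $Y_t$ for the retained outcome. Channel $k$ has retained rate $\nu_k(t)=p\mu_k(t)/\hat b$ and *level* $y_k(t)=(\nu_k(t)-p)/\epsilon$. This thinning reduces every operating point to the rate $p$.

A *test* with threshold $\theta\ge0$, credit $z$ and length $N$ draws a uniform channel. Let $S_i$ be the sum of $Y_t-p-\theta\epsilon$ over its first $i$ uses. The test fails as soon as
$$S_i\le-z\epsilon u\qquad\text{or}\qquad S_i\le-\epsilon^{-1/2}-i\epsilon^{1/4}. \tag{7}$$
If it survives $N$ uses, it passes with *score* $(\bar Y-p)/\epsilon-2r$. Here $\bar Y$ is its mean retained outcome and $r=\eta^{-1}\sqrt{u/N}$. We use two kinds of test:

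- long tests, with $(z,N,r)=(\eta^4,\eta^{-4}u,\eta)$;
- short tests, with $(z,N,r)=(\eta,\eta^2u,\eta^{-2})$.

---

**Algorithm 1** Max Age Search

**Input:** $M,K,T,V,p$, and the menu and $\xi$ of Lemma 3.

Always serve the oldest source. Use the home channel, initially channel $1$, in every slot not taken by a test. Repeat the following block.

1. Use the home channel for $\eta^{-4}u$ slots. Let $\hat b$ be the larger of $p$ and its success frequency.
2. Run $\ell/\sqrt\eta$ short tests with $\theta=0$, each in its own window of $\eta^2u$ slots.
3. Run one long test with $\theta=0$, and $\eta^{-9}$ long tests for each $\theta$ in the menu, each in its own window of $\eta^{-4}u$ slots. Let $\hat m(\theta)$ be the mean number of uses divided by $\eta^4u$. Among designs with $c\hat m(\theta)\le f-2\xi$, choose one minimizing $\Psi(\theta,c,f;\hat m(\theta))$. If there is none, choose any design.
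4. Start virtual ages at the true ages and update them by Max Age with outcomes $Y_t$. Let $\tilde W_t$ be their sum times $p/A$. For $L$ slots, declare each slot *eligible* with probability $\chi_f(\tilde W_t)$. In the eligible slots, run up to $c\ell/\eta^4$ successive long tests with threshold $\theta$.
5. In $\eta^{-4}u$ further slots, finish any test in progress. If some score in this block is positive, move home to the channel with the highest score.

---

### C. Two Estimates

**Lemma 4.** *Condition on the past at the start of a test and on its channel.*

*(a) Suppose the level stays at least $y$. Then the test passes with score at least $y-3r$ with probability at least*
$$1-\exp\big(-(2-\eta)z(\min\{y,3\eta^{-3}\}-\theta)_+\big)-K^{-2}.$$

*(b) Suppose the test is long, $\theta$ is in the menu, and the level stays within $6\eta$ of $-d\le0$. Then its number of uses $n$ satisfies, uniformly in $d$,*
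$$\frac{\mathbb En}{zu}=\frac1{\theta+d}+O(\eta),\qquad \frac{d\,\mathbb En}{zu}\le\frac d{\theta+d}+O(\eta),\qquad \epsilon d^2\,\mathbb En=o(zu).$$

*Proof.* (a) Let $y'=\min\{y,3\eta^{-3}\}$, and assume $y'>\theta$. For $s=(2-\eta)(y'-\theta)\epsilon/\sigma^2$, a second-order expansion shows that $e^{-sS_i}$ is a supermartingale. This bounds the probability of reaching the first boundary in (7) by $e^{-sz\epsilon u}$.

By Hoeffding's lemma and Ville's inequality, the second boundary is reached with probability at most $\exp(-8\epsilon^{-1/4})$. By Azuma's inequality, the test passes with $\bar Y<p+(y-r)\epsilon$ with probability at most $\exp(-2\sigma^2/\eta^2)$.

(b) Optional stopping gives
$$-\mathbb ES_n=\epsilon\,(\theta+d+O(\eta))\,\mathbb En.$$
Since $-S_n\le z\epsilon u+2$, the upper bounds in the first two claims follow.

The lower bound in the first claim is trivial for $d>1/\eta$. For $d\le1/\eta$, the second boundary is reached with probability at most $\exp(-4\epsilon^{-1/4})$. By Azuma's inequality, both $\mathbb P(\text{pass})$ and $\mathbb E[(S_n)_+]/\sqrt N$ are at most $Ce^{-\eta^{-4}/C}$. Hence $-\mathbb ES_n\ge(1-\eta)z\epsilon u$, as required.

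If $\epsilon d\le3\epsilon^{1/4}$, the third claim follows from the second. Otherwise the second boundary gives $\epsilon d\,\mathbb En\le\epsilon^{-1/2}+2+\epsilon^{1/4}\mathbb En$. As $\epsilon d=O(1)$, we get $\epsilon d^2\mathbb En=O(\epsilon^{-3/2})=o(zu)$. □

**Lemma 5.** *Let $F$ be bounded, with $\mathbb EF(W)=0$. Between any two stopping times in Stage 4, $\sum_tF(\tilde W_t)$ is a sum of bounded martingale differences plus $O(1+\sum_t|\nu_{k_t}(t)-p|)$.*

*Proof.* Let $\mathsf P$ be the transition operator of the sorted ages at rate $p$. The ages forget their initial values after $M$ successes, so $\psi=\sum_{i\ge0}\mathsf P^iF$ is bounded and $F=\psi-\mathsf P\psi$. The conditional mean of $\psi$ at the next virtual state differs from $\mathsf P\psi$ by $O(|\nu_{k_t}(t)-p|)$. Summing over the slots proves the claim. □

### D. Proof of Theorem 4

We show that any regret above $\beta$ per slot, in normalized units, comes with an improvement of the home channel. The variation budget limits the total improvement. The last incomplete block costs $O(L)=o(R_0)$ and is ignored.

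*Step 1: total improvement.* Let $\Gamma$ be the highest positive score in a block, or $0$ if there is none. Let $v_1$ be the variation during Stage 1, and $v_2$ the variation from then until the next block starts.

Suppose first that the empirical mean of Stage 1 is within $\eta\epsilon$ of its average conditional mean, and that of each passed test is within $r\epsilon$. Then $\hat b$ is at least the initial home rate minus $v_1+\eta\epsilon$. Since $\hat b\ge p$, a winning channel has average true rate at least $\hat b+\epsilon(\Gamma+r)$ during its test. Whether or not home moves, its rate therefore rises over the block by at least $\epsilon\Gamma-v_1-v_2$.

In general we subtract the excesses over these margins, multiplied by at most $1/p$. A block has $O(\eta^{-18})$ tests, so Azuma's inequality bounds the expected correction by $\epsilon K^{-2}$. The home rate stays in $[p,1]$, and telescoping gives $\epsilon\,\mathbb E\sum\Gamma\le(1+o(1))V$. With $\hat\Gamma=K\Gamma/(2\ell)$, this reads
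$$\mathbb E\sum_{\rm blocks}\hat\Gamma\le\Big(\frac\beta2+o(1)\Big)\frac TL. \tag{8}$$

*Step 2: the cost of a block.* Let $\mathcal H$ be the history at the end of Stage 1, including the environment's randomness. Let $y_k$ be the levels at that time. Put
$$g=(\max_ky_k)_+,\qquad d_k=(-y_k)_+,\qquad m(\theta)=\frac1K\sum_k\frac1{\theta+d_k}.$$
Let $e$ be the absolute level of the home channel, and let $\bar\rho=\sum_{t\in\rm block}\rho_t/\epsilon$. Every level stays within $\bar\rho$ of $y_k$ during the block. Assumption 2 and Azuma's inequality give
$$\sum_{\rm blocks}\bar\rho\le\eta^6\frac TL,\qquad \mathbb Ee\le\bar\rho+C\eta^2,\qquad \mathbb P(e>\bar\rho+\eta)\le K^{-2}. \tag{9}$$

Call Stage 4 *regular* if the following hold at its start:

- (R1) $\bar\rho\le\eta$ and $e\le2\eta$;
- (R2) $g\le3\eta^{-3}$, and fewer than $\sqrt K$ channels have $y_k\ge5\eta$;
- (R3) $U_t\le\sqrt L$, and $|\hat m(\theta)-m(\theta)|\le\eta^{1/4}$ throughout the menu.

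Let $\gamma_t^0$ be the gap between the best channel and the home channel. Define
$$\mathcal C=\frac1L\sum_{\text{regular Stage 4}}\tilde W_t\big(\max_ky_k(t)-y_{k_t}(t)\big)+\frac C{\epsilon L}\sum_{\text{other slots}}(\gamma_t+\gamma_t^0).$$
We claim that
$$R\le(1+o(1))\frac A{p^2}\,\epsilon L\;\mathbb E\sum_{\rm blocks}\mathcal C+o(R_0). \tag{10}$$

To see this, apply Lemma 1(ii). Thinning preserves $\gamma_t/\mu^*(t)$ and gives $W_t\le\tilde W_t$. In a regular stage, $\max_k\nu_k(t)\ge p-o(1)$, which accounts for the first sum. In test slots of an irregular Stage 4, $\tilde W_t$ is bounded by the cutoff. For all remaining slots use Lemma 1(i), with $D_t=0$ in regular stages and
$$D_t=\tfrac12\big(\gamma_t^0+\gamma_t\mathbf 1\{t\notin\text{Stage 4}\}\big)$$
elsewhere. Its variation is $O(V+\eta^{-18}T/L)$, so the error is $o(R_0)$. This proves (10).

Next we bound the second sum in $\mathcal C$. Always $\gamma_t^0\le C\epsilon(g+e+\bar\rho)$. In a test slot,
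$$p\gamma_t\le\epsilon(g+\bar\rho)+p-\nu_{k_t}(t).$$
In expectation we may replace $\nu_{k_t}(t)$ by $Y_t$. By (7), every initial segment of a test has $\sum(p-Y_t)\le2z\epsilon u$.

The test finished in Stage 5 can also lose the sum it has already accumulated. By Doob's inequality over Stage 4, the positive part of that sum has mean at most $\epsilon\eta^{-4}u(g+\bar\rho)+C\sqrt L$.

Outside Stage 4, the total length is $o(L)$ and the total credit is $o(\ell)$. These stages therefore contribute $o(1)(1+g+e+\bar\rho)$ to $\mathbb E[\mathcal C\mid\mathcal H]$. An irregular Stage 4 has total credit $O(\ell)$, so it contributes at most $C(1+g+e+\bar\rho)$ in expectation, given its past.

*Step 3: blocks that violate (R1) or (R2).* Suppose that $g\ge2\eta^{-3}+4\bar\rho$. Stage 2 draws the best channel with probability at least $\ell/(2K\sqrt\eta)$. By Lemma 4(a), it then scores at least $g/2$ with probability at least $1/2$. Thus $\mathbb E[\hat\Gamma\mid\mathcal H]\ge g/(16\sqrt\eta)$, and $\mathbb E[\mathcal C-\hat\Gamma\mid\mathcal H]\le Ce$.

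Consequently every block satisfies
$$\mathbb E[\mathcal C-\hat\Gamma\mid\mathcal H]\le C(\eta^{-3}+\bar\rho+e).$$
By (9), the blocks violating (R1) contribute at most $o(T/L)$ in total. The same is true of the blocks satisfying (R1) with $g>3\eta^{-3}$, since the bound $Ce$ applies to them.

In the remaining case, (R1) holds, $g\le3\eta^{-3}$, and at least $\sqrt K$ channels have $y_k\ge5\eta$. By Lemma 4(a), the long test with $\theta=0$ scores at least $\eta$ with probability at least $\eta^5/\sqrt K$. Then $\mathbb E[\hat\Gamma\mid\mathcal H]\ge\sqrt K\eta^{20}/2$, which exceeds the cost $O(\eta^{-3})$.

*Step 4: blocks that satisfy (R1) and (R2).* From now on $z=\eta^4$ and $N=\eta^{-4}u$.

By Lemma 4(b), a long test with a menu threshold uses $zu(m(\theta)+O(\eta))$ slots in conditional mean. The exceptional channels in (R2) add only $N/\sqrt K$. Its second moment is $O(Nzu)$. Chebyshev's inequality for martingales then gives the bound on $\hat m$ in (R3) with probability $1-o(1)$. The bound on $U_t$ also holds with probability $1-o(1)$, since all rates are at least $p$.

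Condition on a regular start of Stage 4. By Lemma 3, the chosen design satisfies
$$c\,m(\theta)\le f-\xi,\qquad \Psi(\theta,c,f;m(\theta))\le\beta+\delta+o(1). \tag{11}$$
The bounds of Step 2 give $\mathbb E\sum_t|\nu_{k_t}(t)-p|\le C\epsilon L(1+g)=o(L)$ over this stage.

We first bound the improvement from below. By Lemma 5 with $F=\chi_f-f$, more than $(f-\xi/2)L$ slots are eligible with probability $1-o(1)$. By (11) and Chebyshev's inequality, the tests need fewer slots than this with probability $1-o(1)$. When both events occur, all $c\ell/z$ tests are started.

Since $c\ell/z=o(K)$, each test has probability at least $(1-o(1))/K$ of being started and being the first in this stage to draw a fixed maximizer of $y_k$. Lemma 4(a) and $zg\le3\eta$ give
$$\mathbb E\hat\Gamma\ge(1-o(1))\,c\,(g-4\eta)_+(g-\theta-\eta)_+-o(1)\ge cg(g-\theta)-o(1)(1+g^2). \tag{12}$$

We now bound the cost. The contribution of the stage to $L\mathcal C$ is at most
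$$(g+4\eta)\sum_t\tilde W_t+\sum_{\text{test slots}}d_{k_t}\tilde W_t. \tag{13}$$
Identity (1) for the virtual ages gives $\mathbb E\sum_t\nu_{k_t}(t)\tilde W_t\le pL+\sqrt L$. In home slots $\nu_{k_t}(t)\ge p-3\eta\epsilon$, and in test slots $\tilde W_t$ is bounded. Hence $\mathbb E\sum_t\tilde W_t\le(1+o(1))L$.

Consider a test with $n$ uses on a channel with $d_k=d>0$. Its expected duration is $O(\mathbb En)$, because $M$ consecutive retained successes make the next slot eligible with probability bounded below. Lemma 5 with $F(w)=\chi_f(w)(w-\omega_f)$ bounds the expected sum of $\tilde W_t$ over its test slots in Stage 4 by
$$\omega_f\,\mathbb En+C+C\epsilon(d+1)\,\mathbb En.$$
Multiply by $d=O(1/\epsilon)$ and apply Lemma 4(b). The result is at most $zu\,(\omega_f\,d/(\theta+d)+o(1))$. Averaging over the channel and summing over at most $c\ell/z$ tests bounds the mean of the second sum in (13) by
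$$L\big(c\,\omega_f(1-\theta m(\theta))+o(1)\big).$$

The other stages, and the event that (R3) fails, add $o(1)(1+g)$. Together with (12), this shows that $\mathbb E[\mathcal C-\hat\Gamma\mid\mathcal H]$ is at most the largest value, over designs satisfying (11), of
$$g-cg(g-\theta)+c\,\omega_f(1-\theta m(\theta))+o(1)(1+g^2).$$
The coefficient $c$ is bounded away from zero on the finite menu. So this value is at most $\beta+\delta+o(1)$, uniformly in $g$.

*Step 5: conclusion.* Steps 3 and 4 and inequality (8) give
$$\mathbb E\sum_{\rm blocks}\mathcal C\le\big(\tfrac32\beta+\delta+o(1)\big)\frac TL.$$
Substitute this in (10), and use $\epsilon=\beta^{-1/3}\epsilon_0$ and $\beta^{-1/3}<2$. □

## V. EVALUATION OF THE CONSTANT

**Proposition 1.** *For all $M$ and $p$,*
$$2^{1/3}\le\Lambda<\frac32,\qquad \beta\ge1-\sqrt{\frac{1-p}{3M}}.$$
*If $p^{M+1}\ge16/27$, then $\Lambda=\frac32p^{1/3}$.*

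*Proof.* Taking $(g,d)=(2/\sqrt3,0)$ in (2) gives $\Lambda\ge2^{1/3}$. Taking $g=d=1$ gives $\beta\ge1-\frac12\sqrt{\operatorname{Var}W}$, and $\operatorname{Var}W\le4(1-p)/(3M)$.

For $g\ge1$ and $d\ge0$,
$$g(g+d)^2/4-d\ge\tfrac{27}{16}(g-1). \tag{14}$$
Indeed, the left side is at least $g-1/g$ when $g\le\sqrt2$, and at least $g^3/4$ when $g\ge\sqrt2$.

By (14) and Jensen's inequality, the objective in (2) is below $1$ for $g>1$. This is clear for $g<1$. It also holds for $g=1$, because $W<1$ with positive probability. Hence $\beta<1$.

Finally, substitute $(g,d)=\sqrt p\,(g',d')$ and keep only the event $W=p$. The objective is at most
$$\sqrt p\,\Big[g'-p^{M+1}\big(g'(g'+d')^2/4-d'\big)_+\Big].$$
If $p^{M+1}\ge16/27$, this is at most $\sqrt p$ by (14). The value $\sqrt p$ is attained at $g=d=\sqrt p$. □

For a single source, Proposition 1 gives $\Lambda\approx1.39$ at $p=0.8$. Numerical maximization of (2) gives $\Lambda\approx1.34$ at $p=1/2$ and $\Lambda\approx1.31$ as $p\to0$. For large $M$, the gap $3/2-\Lambda$ is positive but $O(M^{-1/2})$, because the total age concentrates and there are few cheap slots in which to test.

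## VI. CONCLUSION

For single-source and decoupled multi-source systems with many slowly reacting channels, we determined the minimax AoI regret including its leading constant. The constant depends on the distribution of the total age, and no slowly varying policy attains it. For rates fixed in advance, the same algorithm is asymptotically within a factor $1.87$ of optimal. Our error terms decay slowly in $K$, and we have not tuned the algorithm for small systems. The exact constants for rates fixed in advance, for instantaneous reaction and for fixed $K$ remain open.
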